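\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{A dimension-free effective Positivstellensatz for the hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Klerk and Vera proved that Schm\"udgen certificates of degree $r$ determine the minimum of a polynomial $f$ of fixed degree on $[-1,1]^n$ up to an error $O(n^2/r^2)\|f\|_{1,T}$, where $\|f\|_{1,T}$ is the $1$-norm of the Chebyshev coefficients. For fixed $n$ the optimal rate is now known to be $r^{-4}$. Neither result applies when $r$ is small compared with $n$.
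We prove the error bound $O\big((\frac1r\sum_{j\le r}\sqrt{\lambda_j})^2\big)$, where $\lambda_1\ge\lambda_2\ge\cdots$ are the normalized eigenvalues of a matrix that bounds the curvature of $f$. The implied constant is independent of $n$, and arbitrary univariate terms may be removed from $f$ beforehand. It follows that $n$ may be replaced in the $1$-norm bound by the number $k$ of linear forms on which $f$ depends, up to univariate terms, or by the number $k$ of classes of interchangeable variables. In both cases we show that the order $k^2/r^2$ is optimal for all $1\le k\le r$.

\medskip\noindent\textbf{Keywords:} Positivstellensatz, polynomial kernel method, semidefinite programming, discrepancy
\end{abstract}

\section{Introduction}

Our starting point is Schm\"udgen's Positivstellensatz, which we need only for the hypercube. Let $\T_r=\T(1\pm x_1,\ldots,1\pm x_n)_r$ be the truncated pre-ordering, that is, the cone generated by the polynomials
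\[
q(\x)^2\prod_{i\in I}(1+x_i)\prod_{i\in J}(1-x_i),\qquad I,J\subseteq[n],\quad 2\deg q+|I|+|J|\le r .
\]

\begin{theorem}[Schm\"udgen \cite{Sch}]
A polynomial that is positive on $[-1,1]^n$ belongs to $\T_r$ for some $r$.
\end{theorem}

Write $f_{\min}$ and $f_{\max}$ for the extreme values of $f$ on $[-1,1]^n$. An effective version of this theorem amounts to an error estimate for the semidefinite programming (SDP) bounds
\[
\hat f_{(r)}:=\sup\{\lambda : f-\lambda\in\T_r\}\le f_{\min}.
\]
Laurent and Slot \cite{LS} obtained the rate $O(r^{-2})$. De Klerk and Vera improved the constant by using the $1$-norm $\|f\|_{1,T}$ of the coefficients in the Chebyshev basis.

\begin{theorem}[De Klerk and Vera \cite{KV}]\label{thm:KV}
If $\deg f\le d$ and $r\ge\pi d$, then
\[
f_{\min}-\hat f_{(rn)}\le\frac{\pi^2d^2}{(r+2)^2}\,\|f\|_{1,T}.
\]
\end{theorem}

Thus the error at level $r$ is $O(d^2n^2/r^2)\|f\|_{1,T}$. The optimal exponent for fixed $n$ was recently announced, with proofs checked in Lean.

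\begin{theorem}[Taveira Blomenhofer et al.\ {\cite[Theorems 2.10 and 2.17]{opt}}]\label{thm:four}
There are constants $C_{n,d}$ and $r_{n,d}$ such that
$f_{\min}-\hat f_{(r)}\le C_{n,d}(f_{\max}-f_{\min})/r^4$
whenever $\deg f\le d$ and $r\ge r_{n,d}$. The exponent $4$ is optimal already for $n=d=4$.
\end{theorem}

Both theorems require the level to grow with $n$. The SDP, however, has size polynomial in $n$ only when the level is fixed. Some structure of $f$ is needed to say anything sharp at such levels. Correlative sparsity is exploited in \cite{KMR}. Closest to the present paper are the results of Barak, Raghavendra and Steurer \cite{BRS} and of Guruswami and Sinop \cite{GS}. For discrete quadratic problems on graphs with $k$ large eigenvalues, they reach accuracy $\eta$ at level $k\cdot\mathrm{poly}(1/\eta)$ by conditioning on variables. To our knowledge, this technique gives rates no better than $1/r$.

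\subsection*{Contributions}

We replace the dimension in Theorem~\ref{thm:KV} by a spectrum. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the normalized eigenvalues of a matrix that bounds the curvature of $f$ from below; see \S\ref{sec:curv}. For a quadratic $f$ one may take the absolute values of the negative eigenvalues of its rescaled coefficient matrix. We show in Theorem~\ref{thm:A} that, if $\deg f\le d$ and $d\ge2$, then
\begin{equation}\label{eq:main}
f_{\min}-\hat f_{(8R+d)}\le 8\Big(\frac1R\sum_{j=1}^R\sqrt{\lambda_j}\Big)^2\qquad\text{for all } n \text{ and all } R\ge1 .
\end{equation}
For every $f$ one can arrange that $\lambda_1=O_d(\|f\|_{1,T})$, and at most $n$ eigenvalues are nonzero. So for fixed $d$, inequality \eqref{eq:main} contains Theorem~\ref{thm:KV} up to a constant factor. It is stronger whenever the eigenvalues decay. For instance, $\lambda_j\le j^{-a}$ with $a\ne2$ gives the rate $r^{-\min\{a,2\}}$, uniformly in $n$.

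Our main result, Theorem~\ref{thm:B}, goes further for two-sided curvature bounds. Arbitrary univariate terms $h_i(x_i)$ may be removed from $f$ at no cost, however large they are. Moreover, the curvature may be measured in the variables $T_j(x_i)$. For fixed $d$ we obtain
\begin{equation}\label{eq:rank}
f_{\min}-\hat f_{(r)}=O(k^2/r^2)\,\|g\|_{1,T}
\end{equation}
in each of the following cases.
\begin{itemize}
\item $f=g+\sum_ih_i(x_i)$, where $g$ is a polynomial in $k$ linear forms (Corollary~\ref{cor:rank}).
\item $f=g$ is symmetric within each of $k$ classes of variables (Corollary~\ref{cor:sym}).
\end{itemize}
Every polynomial belongs to both cases with $k=n$. Theorem~\ref{thm:lower} shows that \eqref{eq:rank} is optimal in both cases, jointly in $k$ and $r$, for all $1\le k\le r$. In particular, the rate $r^{-4}$ of Theorem~\ref{thm:four} does not hold uniformly in $n$ on these classes. Theorem~\ref{thm:B} is also optimal for every prescribed spectrum, up to a factor $O(\log^2r)$.

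For fixed $n$ and $r\to\infty$, Theorem~\ref{thm:four} remains the stronger bound. Also, the constant in the first case of \eqref{eq:rank} is $O(d^4)$, against $O(d^2)$ in Theorem~\ref{thm:KV}. It is $O(d^2)$ if the monomial $1$-norm is used.

\subsection*{Outline}

Section~\ref{sec:prelim} introduces curvature bounds and relates them to $1$-norms. Section~\ref{sec:key} gives exact certificates for convexified polynomials. In Section~\ref{sec:kernel1} we average these certificates with a kernel adapted to the spectrum, which proves \eqref{eq:main}. Univariate terms require a second kernel (Section~\ref{sec:kernel2}) and a rounding argument (Section~\ref{sec:main}). The lower bounds are proved in Section~\ref{sec:lower}, and Section~\ref{sec:end} lists open questions.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Truncated pre-orderings}

Let $\R[\x]_d$ be the space of polynomials of degree at most $d$. We also write $\T_r$ for the truncated pre-ordering in variables $\z\in[-1,1]^N$, and $p\le_rq$ means $q-p\in\T_r$. We use the following standard facts.
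\begin{enumerate}
\item[(P1)] $\T_r\T_s\subseteq\T_{r+s}$. The cone $\T_r$ is closed, so it contains integrals of its elements with respect to positive measures.
\item[(P2)] A univariate polynomial of degree at most $r$ that is nonnegative on $[-1,1]$ lies in $\T_r$ (Markov--Luk\'acs; see \cite{PR}). Hence so does any \emph{separable} polynomial $\sum_ih_i(x_i)$ of degree at most $r$ that is nonnegative on the hypercube. This includes affine polynomials.
\item[(P3)] If $p(\z)\in\T_r$ and $1\pm q_a\in\T_s$ for all $a\in[N]$, then $p(q_1,\ldots,q_N)\in\T_{rs}$.
\end{enumerate}

\subsection{Chebyshev polynomials}

Let $T_j(\cos\theta)=\cos j\theta$ and $T_\alpha(\x)=\prod_iT_{\alpha_i}(x_i)$. The $1$-norms of the coefficients in this basis and in the monomial basis are $\|\cdot\|_{1,T}$ and $\|\cdot\|_1$. The next fact is from \cite{KV}.
\begin{enumerate}
\item[(P4)] $1\pm T_\alpha\in\T_{|\alpha|}$ for all $\alpha$, and $\|p\|_{1,T}\le\|p\|_1$ for all $p$.
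\end{enumerate}
Integrals over $\mathbb T=\R/2\pi\mathbb Z$ are taken with respect to the uniform probability measure, and $|t|$ is the distance from $t\in\mathbb T$ to $0$. The Chebyshev measure $\mu$ on $[-1,1]^n$ is the image of the uniform measure on $\mathbb T^n$ under $x_i=\cos\theta_i$. As in \cite{BR}, trigonometric squares give elements of the pre-ordering.
\begin{enumerate}
\item[(P5)] Let $q$ be a real trigonometric polynomial whose frequencies $\xi\in\mathbb Z^n$ satisfy $\sum_i|\xi_i|\le s$. Then the average of $q(\pm\theta_1,\ldots,\pm\theta_n)^2$ over all signs is a polynomial in $\x$ that lies in $\T_{2s}$.
\end{enumerate}
Indeed, $q=\sum_Iq_I(\x)\prod_{i\in I}\sin\theta_i$ with $\deg q_I\le s-|I|$, and the average is $\sum_Iq_I^2\prod_{i\in I}(1-x_i^2)$.

The Jackson kernel $J_M$ is an even, nonnegative trigonometric polynomial of degree $M$ with $\int J_M=1$ and $\int J_M(t)(1-\cos t)\,dt\le\pi^2/(M+2)^2$; see \cite[Proposition 6]{LS}. Since $|t|^2\le\frac{\pi^2}2(1-\cos t)$,
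\begin{equation}\label{eq:jackson}
\int_{\mathbb T}J_M(t)|t|^2\,dt\le 50/M^2 .
\end{equation}

Given $\ell\in\N$, put $N=n\ell$ and
\[
\phi(\x)=\big(T_j(x_i)\big)_{i\in[n],\,j\in[\ell]}\in[-1,1]^N .
\]
We write $\phi(\x)=\sum_i\phi_i(x_i)$, where $\phi_i(x_i)\in\R^N$ is supported on the $i$-th block of $\ell$ coordinates. For $\ell=1$ we have $\phi(\x)=\x$. By (P3) and (P4), the substitution $\z=\phi(\x)$ maps $\T_r$ into $\T_{\ell r}$.

\subsection{Curvature bounds and norms}\label{sec:curv}

Throughout, $d\ge2$. For $g\in\R[\z]_d$ put
\[
\Delta_\y g(\z)=g(\z)-g(\y)-\nabla g(\y)^T(\z-\y).
\]
For a positive semidefinite $N\times N$ matrix $B$ put $\|\vv\|_B^2=\vv^TB\vv$. We call $B$ a \emph{lower curvature bound} for $g$ if
\[
\Delta_\y g(\z)+\|\z-\y\|_B^2\in\T_d\qquad\text{for every }\y\in[-1,1]^N .
\]
We call $B$ a \emph{curvature bound} if it is a lower curvature bound for both $g$ and $-g$.

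A \emph{weight matrix} is a positive definite diagonal matrix $D$ of trace one, for example $I/N$. The \emph{spectrum} of $(B,D)$ is the sequence $\lambda_1\ge\lambda_2\ge\cdots$ of eigenvalues of $D^{-1/2}BD^{-1/2}$, continued by zeros. Let $\vv_1,\ldots,\vv_N$ be corresponding orthonormal eigenvectors. For $R\in\N$ define
\[
S=\sum_{j=1}^R\sqrt{\lambda_j},\qquad \eps_R=S^2/R^2 .
\]
Then
\begin{equation}\label{eq:eig}
\lambda_1\le R^2\eps_R,\qquad\lambda_{R+1}\le\eps_R .
\end{equation}

If $g$ is quadratic with quadratic part $\z^TA\z$, then every $B\succeq0$ with $A+B\succeq0$ is a lower curvature bound. Thus the $\lambda_j$ may be taken to be the absolute values of the negative eigenvalues of $D^{-1/2}AD^{-1/2}$. Using the absolute values of all eigenvalues gives a curvature bound. In any degree, curvature bounds can be obtained from $1$-norms.

\begin{lemma}\label{lem:norm}
Let $g\in\R[\z]_d$ be a polynomial in $k$ linear forms. There are a curvature bound $B$ and a weight matrix $D$ with
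\[
\lambda_{k+1}=0,\qquad\lambda_1\le\min\{d^2\|g\|_1,\ d^4\|g\|_{1,T}\}.
\]
In particular $\eps_R\le\lambda_1k^2/R^2$ for all $R$.
\end{lemma}

\begin{proof}
Let $\beta_a=\sum_b\|\partial_a\partial_bg\|_{1,T}$ and $\Lambda=\sum_a\beta_a$. By (P4), $\Lambda\le d(d-1)\|g\|_1$. The derivatives of $T_j$ have nonnegative Chebyshev coefficients, so $\|T_j'\|_{1,T}=T_j'(1)=j^2$ and $\|T_j''\|_{1,T}=T_j''(1)\le j^4$. Hence $\sum_{a,b}\|\partial_a\partial_bT_\alpha\|_{1,T}\le(\sum_a\alpha_a^2)^2$, and $\Lambda\le d^4\|g\|_{1,T}$.

If $\Lambda=0$, take $B=0$. Otherwise let $D_{aa}=\beta_a/(2\Lambda)+1/(2N)$. Let $\Pi$ be the projection whose kernel is the common kernel of the $k$ linear forms, and which is orthogonal for the inner product given by $D$. Put $B=\Lambda\Pi^TD\Pi$. Then $D^{-1/2}BD^{-1/2}$ is $\Lambda$ times an orthogonal projection of rank at most $k$.

Fix $\y\in[-1,1]^N$, and let $\mathbf w=\Pi(\z-\y)$ and $\z_t=\y+t(\z-\y)$. Since $\nabla^2g=\Pi^T(\nabla^2g)\Pi$,
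\[
\Delta_\y g(\z)=\int_0^1(1-t)\,\mathbf w^T\nabla^2g(\z_t)\mathbf w\,dt .
\]
For $|\gamma|\le d-2$ and $T=T_\gamma(\z_t)$, facts (P1)--(P4) give
\[
\tfrac12(w_a^2+w_b^2)\pm Tw_aw_b=\tfrac14(1\pm T)(w_a+w_b)^2+\tfrac14(1\mp T)(w_a-w_b)^2\in\T_d .
\]
Expanding the entries of $\nabla^2g$ in the Chebyshev basis, we obtain
\[
\pm\mathbf w^T\nabla^2g(\z_t)\mathbf w\ \le_d\ \sum_a\beta_aw_a^2\ \le_d\ 2\Lambda\,\mathbf w^TD\mathbf w=2\|\z-\y\|_B^2 .
\]
Multiplying by $1-t$ and integrating shows that $B$ is a curvature bound.
\end{proof}

\section{A key lemma}\label{sec:key}

Adding $\|\z-\uu\|_B^2$ to $g$ makes it convex, in a way that $\T_d$ certifies. First-order optimality then gives an exact certificate of low degree. This is the mechanism behind the exactness of SDP bounds for SOS-convex problems \cite{Las}. The following version allows separable terms.

\begin{lemma}\label{lem:key}
Let $B$ be a lower curvature bound for $g\in\R[\z]_d$, and let $\uu\in\R^N$. Let $r\ge\ell d$, and let $h_1,\ldots,h_n$ be univariate polynomials of degree at most $r$. There are finitely supported probability measures $\nu_1,\ldots,\nu_n$ on $[-1,1]$ such that, with $\z^*=\sum_i\int\phi_i\,d\nu_i$,
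\[
g(\z^*)+\sum_i\int h_i\,d\nu_i\ \le_r\ g(\phi(\x))+\|\phi(\x)-\uu\|_B^2+\sum_ih_i(x_i).
\]
\end{lemma}

\begin{proof}
Let $G(\z)=g(\z)+\|\z-\uu\|_B^2$. Let $\mathcal C_i$ be the convex hull of $\{(\phi_i(t),h_i(t)):t\in[-1,1]\}$. Choose $(\z^*,s^*)$ minimizing $G(\z)+s$ on the compact convex set $\mathcal C_1+\cdots+\mathcal C_n$. Then $\z^*=\sum_i\int\phi_i\,d\nu_i\in[-1,1]^N$ and $s^*=\sum_i\int h_i\,d\nu_i$ for some finitely supported probability measures $\nu_i$.

By first-order optimality, the separable polynomial
\[
p(\x)=\nabla G(\z^*)^T(\phi(\x)-\z^*)+\sum_ih_i(x_i)-s^*
\]
is nonnegative on the hypercube. So $p\in\T_r$ by (P2). Also $\Delta_{\z^*}G=\Delta_{\z^*}g+\|\z-\z^*\|_B^2\in\T_d$. Therefore
\[
G(\phi(\x))+\sum_ih_i(x_i)-G(\z^*)-s^*=(\Delta_{\z^*}G)(\phi(\x))+p(\x)\in\T_r .
\]
The claim follows because $G(\z^*)\ge g(\z^*)$.
\end{proof}

Taking $\ell=1$ and $h_i=0$ gives the following.

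\begin{corollary}\label{cor:key}
If $B$ is a lower curvature bound for $f\in\R[\x]_d$, then $f-f_{\min}+\|\x-\uu\|_B^2\in\T_d$ for all $\uu\in\R^n$.
\end{corollary}

\section{A kernel adapted to the spectrum}\label{sec:kernel1}

Algorithms for quadratic problems with few relevant eigenvalues let $\uu$ run through a net in the corresponding eigenspace \cite{Vav,AHRS}. We replace the net by a partition of unity in $\T_r$. The construction is a polynomial version of the multivariate phase estimation used in quantum algorithms \cite{Jor,CHJ}. When all nonzero $\lambda_j$ are equal, it has the same order of accuracy as the kernel of Fang and Fawzi on the sphere \cite{FF}.

\begin{proposition}\label{prop:kernel1}
Let $B\succeq0$, let $D$ be a weight matrix, and let $R\in\N$. There are polynomials $p_\omega\in\T_{8R}$ and points $\uu_\omega\in\R^N$, indexed by a measure space $\Omega$, such that
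\[
\int_\Omega p_\omega(\z)\,d\omega=1,\qquad\int_\Omega p_\omega(\z)\|\z-\uu_\omega\|_B^2\,d\omega\ \le_{8R+2}\ 8\eps_R .
\]
\end{proposition}

\begin{proof}
We may assume $B\neq0$. Put $\zeta_j(\z)=\vv_j^TD^{1/2}\z$. Then
\begin{equation}\label{eq:ball}
\|\z\|_B^2=\sum_j\lambda_j\zeta_j^2,\qquad\sum_j\zeta_j^2=\z^TD\z\ \le_2\ 1 .
\end{equation}
Let $k=\min\{R,\operatorname{rank}B\}$ and $a_j=R(\sqrt{\lambda_j}/S)^{1/2}$ for $j\le k$, so that $\sum_ja_j^2=R^2$. Define
\[
\psi(\xi)=\prod_{j\le k}a_j^{-1/2}\cos\frac{\pi\xi_j}{2a_j}
\]
on the box $\prod_j[-a_j,a_j]$, and $\psi=0$ elsewhere in $\R^k$. This function is Lipschitz, $\int\psi^2=1$, and $\int(\partial_j\psi)^2=\pi^2/(4a_j^2)$.

For $\xi$ in the box, the linear form $t_\xi=\sum_{j\le k}\xi_j\zeta_j$ satisfies $|t_\xi|\le R$ on the hypercube. So by (P2) and (P3), a polynomial inequality of degree at most $8R$ in $t$ that holds on $[-R,R]$ holds in the sense of $\le_{8R}$ after substituting $t=t_\xi$.

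Let $\tau=4^{-R}$ and $P(t)=(1+\tau)^{-1}\sum_{l=0}^{4R}(\ii t)^l/l!$. We have $R^{4R}/(4R)!\le(e/4)^{4R}\le\tau$. Thus $|(1+\tau)P(t)-e^{\ii t}|\le\tau$ on $[-R,R]$, and on this interval
\begin{equation}\label{eq:P}
1-4\tau\le|P|^2\le1,\qquad|P'-\ii P|^2\le\tau^2 .
\end{equation}

Let $\Omega$ consist of $\R^k$ with Lebesgue measure and one extra point $*$ of mass one. For $\omega\in\R^k$ put
\[
A_\omega(\z)=(2\pi)^{-k/2}\int\psi(\xi)P(t_\xi(\z))e^{-\ii\xi\cdot\omega}\,d\xi,\qquad
p_\omega=|A_\omega|^2,\qquad
\uu_\omega=\sum_{j\le k}\omega_jD^{-1/2}\vv_j .
\]
Each $p_\omega$ is a sum of two real squares and has degree at most $8R$. Put
\[
p_*=\int\psi(\xi)^2\big(1-|P(t_\xi)|^2\big)\,d\xi,\qquad\uu_*=0 .
\]
By \eqref{eq:P}, $0\le_{8R}p_*\le_{8R}4\tau$. By Plancherel's theorem, $\int_{\R^k}p_\omega\,d\omega=1-p_*$. This proves the first claim.

For $j\le k$, the function $\omega\mapsto(\omega_j-\zeta_j)A_\omega$ is the Fourier transform of
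\[
(-\ii\partial_j-\zeta_j)\big(\psi P(t_\xi)\big)=-\ii\big(P(t_\xi)\,\partial_j\psi+\psi\,\zeta_j\,(P'-\ii P)(t_\xi)\big).
\]
Apply Plancherel's theorem, the identity $|v+w|^2=2|v|^2+2|w|^2-|v-w|^2$, and \eqref{eq:P}. This gives
\[
\int_{\R^k}p_\omega\,(\zeta_j-\omega_j)^2\,d\omega\ \le_{8R+2}\ \frac{\pi^2}{2a_j^2}+2\tau^2\zeta_j^2 .
\]
For $\omega\in\R^k$ we have $\|\z-\uu_\omega\|_B^2=\sum_{j\le k}\lambda_j(\zeta_j-\omega_j)^2+\sum_{j>k}\lambda_j\zeta_j^2$. Using \eqref{eq:ball}, we conclude that
\[
\int_\Omega p_\omega\|\z-\uu_\omega\|_B^2\,d\omega\ \le_{8R+2}\ \frac{\pi^2}2\sum_{j\le k}\frac{\lambda_j}{a_j^2}+2\tau^2\lambda_1+\lambda_{k+1}+4\tau\lambda_1 ,
\]
where the last term comes from $p_*$. The sum on the right equals $\eps_R$. Moreover $\lambda_{k+1}=\lambda_{R+1}$ and $R^2(2\tau^2+4\tau)\le9/8$. By \eqref{eq:eig}, the right-hand side is at most $(\pi^2/2+1+9/8)\eps_R\le8\eps_R$.
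\end{proof}

\begin{theorem}\label{thm:A}
Let $B$ be a lower curvature bound for $f\in\R[\x]_d$, and let $D$ be any weight matrix. For every $R\in\N$,
\[
f-f_{\min}+8\eps_R\in\T_{8R+d}.
\]
In particular, $f_{\min}-\hat f_{(8R+d)}\le8\eps_R$.
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:key}, $\int_\Omega p_\omega\cdot(f-f_{\min}+\|\x-\uu_\omega\|_B^2)\,d\omega\in\T_{8R+d}$. Now apply Proposition~\ref{prop:kernel1}.
\end{proof}

\begin{example}[Maximum cut]
Consider a graph without isolated vertices, with positive edge weights $w_{ij}$ of total weight one. Let $f=\sum_{\{i,j\}}w_{ij}x_ix_j$, so that the maximum cut has weight $(1-f_{\min})/2$. Let $D_{ii}$ be half the weighted degree of vertex $i$. Then the $\lambda_j\le 1$ may be taken to be the absolute values of the negative eigenvalues of the normalized adjacency matrix. If at most $k\ge1$ of these exceed $\eta$, then $\eps_R\le(k/R+\sqrt\eta)^2$. So the error is at most $32\eta$ at level $8\lceil k/\sqrt\eta\,\rceil+2$, whatever the size of the graph.
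\end{example}

\section{Kernels of almost compact support}\label{sec:kernel2}

To handle separable terms we must also locate each $x_i$ within a window of angular width about $1/m_i$, using total degree $O(\sum_im_i)$. Define
\[
\rho(x,y)=|\arccos x-\arccos y|,\qquad\delta_i(x,y)=\Big(\rho(x,y)-\frac{\pi}{2m_i}\Big)_+ .
\]
For a product of Jackson kernels, \eqref{eq:jackson} bounds the mean of $\delta_i^2$ only by $O(1/m_i^2)$. We need $O(1/(Mm_i))$, where $M=\sum_im_i$. To get this, we start from a product of compactly supported functions and truncate its \emph{total} degree. The idea of truncating only the total degree is borrowed from Sherstov's robust polynomials \cite{She}.

\begin{proposition}\label{prop:kernel2}
There is an absolute constant $C_1$ with the following property. Let $m_1,\ldots,m_n$ be positive reals with integer sum $M$. For $\y\in[-1,1]^n$ there are polynomials $K(\cdot,\y)\in\T_{4M}$, and univariate polynomials $P_i(\cdot,y_i)$ of degree at most $M$, such that $P_i\ge\delta_i^2$ on $[-1,1]^2$ and
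\[
\int K(\x,\y)\,d\mu(\y)=1,\qquad\int K(\x,\y)P_i(x_i,y_i)\,d\mu(\y)\ \le_{5M}\ \frac{C_1}{Mm_i}\quad(i\in[n]).
\]
\end{proposition}

\begin{proof}
In this proof $\|\cdot\|$ is the $L^2$-norm on $\mathbb T$ or $\mathbb T^n$. Let $\eta_i(t)=(|t|-\pi/(2m_i))_+$, a $1$-Lipschitz function on $\mathbb T$. If $m_i\ge1/2$, let $\psi_i(t)$ be proportional to $\cos(m_it)$ for $|t|\le\pi/(2m_i)$ and zero elsewhere, with $\|\psi_i\|=1$. Otherwise let $\psi_i=1$. In both cases $\|\psi_i'\|\le m_i$ and $\eta_i\psi_i=0$.

Put $q_0(\theta)=\prod_i\psi_i(\theta_i)$, and define $q$ by its Fourier coefficients:
\[
\hat q(\xi)=(1-H(\xi))_+^2\,\hat q_0(\xi),\qquad H(\xi)=\sum_i\frac{\xi_i^2}{4Mm_i}\qquad(\xi\in\mathbb Z^n).
\]
Then $q$ is real, and even in each variable. By Cauchy--Schwarz its frequencies satisfy $\sum_i|\xi_i|\le2M$. We have $\sum_\xi|\hat q_0(\xi)|^2H(\xi)\le1/4$, so Jensen's inequality gives
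$\|q\|\ge\langle q,q_0\rangle\ge(3/4)^2>1/2$.

Next we bound $\|\eta_i(\theta_i)q\|$. Define $\kappa$ by $\int_\R\kappa(t)e^{-\ii vt}\,dt=(1-v^2)_+^2$. Integration by parts gives $\kappa(t)=O(|t|^{-3})$, so $c_0:=\int_\R|t\kappa(t)|\,dt$ is finite. Let $\Xi=2\sqrt{Mm_i}$. Fix the frequencies $\xi_j$ for $j\ne i$, and put $s^2=1-\sum_{j\ne i}\xi_j^2/(4Mm_j)$. Only the case $0<s\le1$ contributes to $q$. In that case $(1-H(\xi))_+^2=s^4(1-(\xi_i/(s\Xi))^2)_+^2$. So the corresponding partial Fourier coefficient of $q$ is $\prod_{j\ne i}\hat\psi_j(\xi_j)$ times the function
\[
\tilde\psi(\theta_i)=s^4\int_\R\kappa(t)\,\psi_i\Big(\theta_i-\frac t{s\Xi}\Big)\,dt .
\]
Since $\eta_i$ is $1$-Lipschitz and $\eta_i\psi_i=0$, we have $\eta_i(\theta_i)|\psi_i(\theta_i-t)|\le|t|\,|\psi_i(\theta_i-t)|$. Minkowski's inequality gives $\|\eta_i\tilde\psi\|\le s^3c_0/\Xi\le c_0/\Xi$. By Parseval's identity in the other variables, $\|\eta_i(\theta_i)q\|\le c_0/\Xi$. Hence the probability density $F=q^2/\|q\|^2$ satisfies
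\begin{equation}\label{eq:leak}
\int_{\mathbb T^n}F(t)\,\eta_i(t_i)^2\,dt\le\frac{c_0^2}{Mm_i}.
\end{equation}

For $\x=\cos\theta$ and $\y=\cos\varphi$ (coordinatewise), let $K(\x,\y)$ be the average of $F(\pm\theta_1-\varphi_1,\ldots,\pm\theta_n-\varphi_n)$ over all signs. By (P5), $K(\cdot,\y)\in\T_{4M}$. As $F$ is even in each variable, every continuous function $U$ satisfies
\begin{equation}\label{eq:conv}
\int K(\x,\y)U(\y)\,d\mu(\y)=\int_{\mathbb T^n}F(t)\,U(\cos(\theta-t))\,dt .
\end{equation}
In particular $\int K(\x,\y)\,d\mu(\y)=1$. Now define
\[
P_i(\cos\theta,y)=2\int_{\mathbb T}J_M(t)\,\delta_i(\cos(\theta-t),y)^2\,dt+\frac{100}{M^2}.
\]
This is an even trigonometric polynomial in $\theta$, hence a polynomial in $\cos\theta$, of degree at most $M$. The function $\theta\mapsto\delta_i(\cos\theta,y)$ is $1$-Lipschitz, so \eqref{eq:jackson} gives
\[
\delta_i^2\le P_i\le4\delta_i^2+300/M^2 .
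\]
By \eqref{eq:conv}, the polynomial $\int K(\x,\y)P_i(x_i,y_i)\,d\mu(\y)$ depends only on $x_i$. Its degree is at most $5M$. Since $\delta_i(\cos\theta_i,\cos(\theta_i-t_i))\le\eta_i(t_i)$ and $m_i\le M$, it is at most $(4c_0^2+300)/(Mm_i)$ on $[-1,1]$, by \eqref{eq:leak}. Now apply (P2).
\end{proof}

\section{Error bounds with separable terms}\label{sec:main}

In this section we prove the main result.

\begin{theorem}\label{thm:B}
There is an absolute constant $C$ with the following property. Let $\ell\in\N$ and
\[
f(\x)=g(\phi(\x))+\sum_{i=1}^nh_i(x_i),
\]
where $g\in\R[\z]_d$ and the $h_i$ are arbitrary univariate polynomials of degree at most $\ell d$. Let $B$ be a curvature bound for $g$, and let $D$ be any weight matrix. For every $R\in\N$,
\[
f-f_{\min}+C\eps_R\in\T_{\ell(13R+d)} .
\]
In particular, $f_{\min}-\hat f_{(\ell(13R+d))}\le C\big(\frac1R\sum_{j\le R}\sqrt{\lambda_j}\big)^2$.
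\end{theorem}

If $B=0$, then $g$ is affine and the claim follows from (P2). So assume $B\ne0$, and put
\[
W=\sum_{j\le\min\{R,N\}}\sqrt{\lambda_j}\,\vv_j\vv_j^T,\qquad\text{so that }\tr W=S>0.
\]
Let $\tr_i$ denote the trace of the $i$-th diagonal $\ell\times\ell$ block of a matrix. Define
\[
m_i=\frac{\ell R}2\Big(\tr_iD+\frac{\tr_iW}S\Big),\qquad b_i=16\ell^2\,\tr_i(D)\,\tr_i(W^2).
\]
Then $M=\sum_im_i=\ell R$. The inequality of arithmetic and geometric means, and the bound $\tr(W^2)\le S^2$, give
\begin{equation}\label{eq:choice}
\frac{\ell^2\tr_i(D)\tr_i(W)}{m_i^2}\le\frac S{R^2},\qquad
\sum_i\frac{b_i}{Mm_i}\le\frac{32\tr(W^2)}{R^2}\le32\eps_R .
\end{equation}

\subsection{Rounding}

We have to turn the measures $\nu_i$ of Lemma~\ref{lem:key} into a point of the hypercube. The classical tool for such a step is the Shapley--Folkman lemma \cite{AE}. Here we use the Gram--Schmidt walk, because its guarantee involves no dimension.

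\begin{theorem}[Bansal, Dadush, Garg and Lovett {\cite[Theorem 1.3]{BDGL}}]\label{thm:GS}
Let $\mathbf a_1,\ldots,\mathbf a_n$ be vectors with $\|\mathbf a_i\|_2^2\le\beta$, and let $\bar\sigma\in[-1,1]^n$. There is a random vector $\sigma\in\{\pm1\}^n$ with mean $\bar\sigma$ such that the covariance matrix of $\sum_i\sigma_i\mathbf a_i$ is at most $40\beta I$.
\end{theorem}

The cited theorem gives a subgaussian estimate, which implies this covariance bound. The mean is $\bar\sigma$ because the walk starts at $\bar\sigma$ and its steps have mean zero.

\begin{lemma}\label{lem:round}
Let $\y\in[-1,1]^n$, and let $\nu_1,\ldots,\nu_n$ be finitely supported probability measures on $[-1,1]$. There is a random vector $X$ with marginals $\nu_i$ such that
\[
\E\|\phi(X)-\E\phi(X)\|_B^2\le530\,\eps_R+\sum_ib_i\int\delta_i(x,y_i)^2\,d\nu_i(x).
\]
\end{lemma}

\begin{proof}
Write $|\vv|_*=\|WD^{1/2}\vv\|_2$. By \eqref{eq:eig}, $\|\vv\|_B^2\le|\vv|_*^2+\eps_R\vv^TD\vv$. Each coordinate of $\phi(X)$ has variance at most one, so the second term contributes at most $\eps_R$, whatever $X$ is. For the first term we use two estimates:
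\begin{equation}\label{eq:block}
\|\phi_i(x)-\phi_i(x')\|_\infty\le\ell\rho(x,x'),\qquad
\vv^TD^{1/2}AD^{1/2}\vv\le\tr_i(A)\tr_i(D)\|\vv\|_\infty^2 .
\end{equation}
The second holds for $A\succeq0$ and $\vv$ supported on the $i$-th block.

We construct random intervals $J_i^0\supseteq J_i^1\supseteq\cdots$ of positive $\nu_i$-measure. Let $c_i(J)$ be the mean of $\phi_i$ under $\nu_i$ conditioned on $J$, and put $Z^l=\sum_ic_i(J_i^l)$.

\emph{Initial step.} Let $I_i=\{x:\rho(x,y_i)\le\pi/m_i\}$, and set $c_i(I_i)=\phi_i(y_i)$ if $\nu_i(I_i)=0$. Draw independent points $X_i'\sim\nu_i$. Put $J_i^0=I_i$ if $X_i'\in I_i$, and $J_i^0=\{X_i'\}$ otherwise. For $x\notin I_i$,
\[
\|\phi_i(x)-c_i(I_i)\|_\infty\le\ell\big(\rho(x,y_i)+\pi/m_i\big)\le4\ell\,\delta_i(x,y_i).
\]
By independence, and \eqref{eq:block} with $A=W^2$,
\[
\E|Z^0-\E Z^0|_*^2\le\sum_i\E|c_i(J_i^0)-c_i(I_i)|_*^2\le\sum_ib_i\int\delta_i(x,y_i)^2\,d\nu_i(x).
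\]

\emph{Bisection steps.} Condition on the construction up to step $l$. Single points stay unchanged. Split every other $J_i^l$ into two disjoint intervals $J_i^\pm$ of equal $\rho$-length. We let $J_i^{l+1}=J_i^\pm$ with probability $\nu_i(J_i^\pm)/\nu_i(J_i^l)$, and couple these choices as follows.

Only those $i$ for which both halves have positive measure matter. For them, encode the choice by a sign $\sigma_i$ with mean $\bar\sigma_i$, and let $\mathbf d_i=(c_i(J_i^+)-c_i(J_i^-))/2$. Then
\[
Z^{l+1}-Z^l=\sum_i(\sigma_i-\bar\sigma_i)\mathbf d_i .
\]
The $\rho$-length of $J_i^l$ is at most $2^{1-l}\pi/m_i$, so $\|\mathbf d_i\|_\infty\le2^{-l}\pi\ell/m_i$. By \eqref{eq:block} and \eqref{eq:choice}, the vectors $\mathbf a_i=W^{1/2}D^{1/2}\mathbf d_i$ satisfy $\|\mathbf a_i\|_2^2\le4^{-l}\pi^2S/R^2$. Choose the signs by Theorem~\ref{thm:GS}. Then
\[
\E|Z^{l+1}-Z^l|_*^2=\E\Big\|W^{1/2}\sum_i(\sigma_i-\bar\sigma_i)\mathbf a_i\Big\|_2^2
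\le40\pi^24^{-l}\frac{S}{R^2}\tr W=40\pi^24^{-l}\eps_R .
\]

After a bounded number of steps each $J_i^l$ contains exactly one atom $X_i$ of $\nu_i$. Then $X_i\sim\nu_i$ and $Z^l=\phi(X)$. The sequence $Z^l$ is a martingale, so the contributions of the steps add up. Finally, $1+\frac43\cdot40\pi^2<530$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:B}}

Take $p_\omega,\uu_\omega$ from Proposition~\ref{prop:kernel1}, and $K,P_i$ from Proposition~\ref{prop:kernel2}. Fix $\omega$ and $\y$. Apply Lemma~\ref{lem:key} with $\uu=\uu_\omega$, $r=\ell(R+d)$, and the univariate polynomials $h_i+b_iP_i(\cdot,y_i)$. This gives measures $\nu_i$ and a point $\z^*$.

Let $X$ be as in Lemma~\ref{lem:round}, so that $\E\phi(X)=\z^*$. As $B$ is a curvature bound, $\Delta_{\z^*}g(\z)\le\|\z-\z^*\|_B^2$ on $[-1,1]^N$. Using $\delta_i^2\le P_i$, we find
\begin{align*}
f_{\min}\le\E f(X)&\le g(\z^*)+\E\|\phi(X)-\z^*\|_B^2+\sum_i\int h_i\,d\nu_i\\
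&\le530\,\eps_R+g(\z^*)+\sum_i\int\big(h_i+b_iP_i(\cdot,y_i)\big)\,d\nu_i .
\end{align*}
Lemma~\ref{lem:key} therefore yields
\[
f(\x)-f_{\min}+530\,\eps_R+\|\phi(\x)-\uu_\omega\|_B^2+\sum_ib_iP_i(x_i,y_i)\in\T_{\ell(R+d)} .
\]
Multiply by $p_\omega(\phi(\x))K(\x,\y)\in\T_{12\ell R}$, and integrate over $\omega$ and $\y$. Both kernels integrate to one, so $\T_{\ell(13R+d)}$ contains
\[
f-f_{\min}+530\,\eps_R+\int_\Omega p_\omega(\phi(\x))\|\phi(\x)-\uu_\omega\|_B^2\,d\omega+\sum_ib_i\int K(\x,\y)P_i(x_i,y_i)\,d\mu(\y).
\]
By the two propositions and \eqref{eq:choice}, the last two terms are at most $8\eps_R$ and $32C_1\eps_R$ in the sense of $\le_{\ell(13R+d)}$. The theorem follows with $C=538+32C_1$. \qed

\subsection{Bounds in the $1$-norm}

Theorem~\ref{thm:B} with $\ell=1$ and Lemma~\ref{lem:norm} give the first case of \eqref{eq:rank}.

\begin{corollary}\label{cor:rank}
Let $f=g+\sum_ih_i(x_i)$, where $g$ and the $h_i$ have degree at most $d$, and $g$ is a polynomial in $k$ linear forms. For all $R\in\N$,
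\[
f_{\min}-\hat f_{(13R+d)}\le C\,\frac{k^2}{R^2}\,\min\{d^2\|g\|_1,\ d^4\|g\|_{1,T}\}.
\]
\end{corollary}

The second case uses $\ell=d$.

\begin{corollary}\label{cor:sym}
Suppose the variables are partitioned into $k$ classes, and $f\in\R[\x]_d$ is invariant under permutations within each class. Then, with a constant $C_d$ depending only on $d$,
\[
f_{\min}-\hat f_{(r)}\le C_d\,\frac{k^2}{r^2}\,\|f\|_{1,T}\qquad(r\ge d).
\]
\end{corollary}

\begin{proof}
Write $f=\sum_\alpha f_\alpha T_\alpha$, and replace each $T_\alpha$ by its average over the permutations. This does not change $f$. The average is a product over the classes. A class of size $m$ in which $\alpha$ has nonzero entries $j_1,\ldots,j_s$ contributes the factor
\[
\frac1{s!\binom ms}\sum_{i_1,\ldots,i_s\text{ distinct}}T_{j_1}(x_{i_1})\cdots T_{j_s}(x_{i_s}).
\]
By M\"obius inversion over the set partitions $\mathcal P$ of $[s]$, the sum is a linear combination of the products $\prod_{U\in\mathcal P}\sum_i\prod_{l\in U}T_{j_l}(x_i)$. The absolute values of the coefficients add up to $s!$. Each $\prod_{l\in U}T_{j_l}$ is a convex combination of $T_0,\ldots,T_d$. So the factor is a polynomial of degree at most $s$ in the class averages $\frac1m\sum_iT_j(x_i)$, $j\in[d]$, with coefficient $1$-norm at most $m^s/\binom ms\le s^s$.

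With $\ell=d$, the class averages are $kd$ linear forms in $\z=\phi(\x)$, each of $1$-norm one. The values of $s$ over all classes add up to at most $d$. Hence $f=g\circ\phi$, where $g$ is a polynomial of degree at most $d$ in $kd$ linear forms and $\|g\|_1\le d^d\|f\|_{1,T}$. For $r\ge d(13+d)$, apply Lemma~\ref{lem:norm} and Theorem~\ref{thm:B} with the largest admissible $R$. For smaller $r$, the error is at most $2\|f\|_{1,T}$ by (P4).
\end{proof}

\section{Matching lower bounds}\label{sec:lower}

We now show that Corollaries~\ref{cor:rank} and~\ref{cor:sym} have the right order in both $k$ and $r$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for all $r\ge2$ and $1\le k\le r$. For some $n$ and some partition of the variables into at most $k$ classes, there are quadratic polynomials $g\ne0$ and $f$ such that
\begin{enumerate}
\item $g$ is a polynomial in the class sums, and $f-g$ is separable;
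\item $f$ is invariant under permutations within the classes, and $\|f\|_{1,T},\|g\|_{1,T}\le\|g\|_1$;
\item $f_{\min}-\hat f_{(r)}\ge c\,(k/r)^2\|g\|_1$.
\end{enumerate}
\end{theorem}

For bounded $k$ this follows from the following result on the knapsack problem. Below, the degree of a function on a Boolean cube is the degree of its multi-affine representation.

\begin{theorem}[Grigoriev \cite{GriK}, Laurent \cite{Lau}]\label{thm:knap}
For $n=2r+1$ there is a linear functional $L$ on the functions on $\{\pm1\}^n$ with $L(1)=1$, $L((\sum_ix_i)^2)=0$, and $L(p^2)\ge0$ whenever $\deg p\le r$.
\end{theorem}

To gain the factor $k^2$, we couple many knapsack constraints through a hard system of parity equations.

\begin{theorem}[Grigoriev \cite{GriP}, Schoenebeck \cite{Scho}]\label{thm:xor}
There are $A,s_0\in\N$ and $\gamma>0$ such that, for every $s\ge s_0$, there is a system of $As$ linear equations modulo $2$ in $s$ unknowns, three per equation, with the following properties. Every assignment violates at least a third of the equations. There is a linear functional $L_0$ on the functions on $\{0,1\}^s$ with $L_0(1)=1$ and
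\[
L_0(p^2)\ge0,\qquad L_0(p\chi_e)=0\qquad(\deg p\le\gamma s),
\]
where $\chi_e$ is the indicator function of the violation of equation $e$.
\end{theorem}

\subsection{Functions on slices}

Consider $4m$ bits $\beta_i\in\{0,1\}$ with sum $\tau$. Let $(t)_j=t(t-1)\cdots(t-j+1)$. For real $t$, define a linear functional $E_t$ on the functions of these bits by
\[
E_t\Big(\prod_{i\in I}\beta_i\Big)=\frac{(t)_{|I|}}{(4m)_{|I|}} .
\]
Then $E_t(p)$ is a polynomial in $t$ of degree at most $\deg p$. For an integer $t\in[0,4m]$ it is the mean of $p$ on the slice $\tau=t$. Put $w_j(t)=(t)_j(4m-t)_j$. The next lemma is a form of Blekherman's decomposition; see \cite{FM}.

\begin{lemma}\label{lem:slice}
There is a finite set $\mathcal H$ of functions of the $4m$ bits with two properties.
\begin{enumerate}
\item Every function $p$ can be written as $\sum_{h\in\mathcal H}p_h(\tau)h$ with $\deg p_h\le\deg p-\deg h$.
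\item For $h,h'\in\mathcal H$ and integers $t\in[0,4m]$, $E_t(hh')$ equals $w_{\deg h}(t)$ if $h=h'$, and $0$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal P_j$ be the span of the multi-affine monomials of degree $j$, and let $\mathcal H_j$ be the kernel of $\sum_i\partial_i:\mathcal P_j\to\mathcal P_{j-1}$. If the monomials are declared orthonormal, the adjoint of this map acts on the Boolean cube as multiplication by $\tau-j+1$. Thus $\mathcal P_j=\mathcal H_j+(\tau-j+1)\mathcal P_{j-1}$. By induction, the first property holds for any union of bases of the spaces $\mathcal H_j$.

By \cite[Theorem 3.10 and Lemma 3.12]{FM}, different $\mathcal H_j$ are orthogonal on every slice, and on $\mathcal H_j$ one has $E_t(hh')=\langle h,h'\rangle_j\,w_j(t)$ for an inner product that does not depend on $t$. Choose orthonormal bases.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

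Given $g$, we obtain $f$ by replacing every $x_i^2$ by $1$. Then $f$ is multi-affine and agrees with $g$ on $\{\pm1\}^n$, so $f_{\min}$ is the minimum of $g$ over $\{\pm1\}^n$. Items 1 and 2 hold as soon as $g$ is a polynomial in the class sums.

On $\{\pm1\}^n$ we have $1\pm x_i=(1\pm x_i)^2/2$. So, on this set, every element of $\T_r$ is a sum of squares of polynomials of degree at most $r$. Consequently $\hat f_{(r)}\le0$ if there is a linear functional $L$ on the functions on $\{\pm1\}^n$ with
\begin{equation}\label{eq:L}
L(1)=1,\qquad L(g)=0,\qquad L(p^2)\ge0\quad(\deg p\le r).
\end{equation}

If $k<(A+1)s_0$, take $g=(\sum_ix_i)^2$ with $n=2r+1$. Then $f_{\min}=1$ and $\|g\|_1=n^2$, and Theorem~\ref{thm:knap} proves the claim. Otherwise let $s=\lfloor k/(A+1)\rfloor$, and take the system from Theorem~\ref{thm:xor}. Let $m$ be the least odd integer with $\gamma sm\ge6r$. Since $k\le r$, we have $m=O(r/k)$.

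\medskip\noindent\emph{The instance.}
Use the bits $\beta_i=(1+x_i)/2$. For each unknown $a$, take a class $U_a$ of $m$ bits, with sum $\sigma_a$. We assign the parity of $\sigma_a$ to the unknown $a$, and so regard $\chi_e$ as a function of these bits. For each equation $e$, take a class $V_e$ of $4m$ bits, with sum $\tau_e$. There are $(A+1)s\le k$ classes. If $e$ has unknowns $a,a',a''$ and right-hand side $\eta_e\in\{0,1\}$, put
\[
t_e=m+\tfrac12(\sigma_a+\sigma_{a'}+\sigma_{a''}+\eta_e)\in[m,3m],\qquad\text{and let}\qquad g=\sum_e(\tau_e-t_e)^2 .
\]
At a vertex, $t_e$ is an integer if $\chi_e=0$, and lies in $\frac12+\mathbb Z$ otherwise. Hence $f_{\min}\ge As/12$. In the variables $\x$ we have $\|\tau_e-t_e\|_1\le3m$, so $\|g\|_1\le9Asm^2$. Thus $f_{\min}\ge\|g\|_1/(108m^2)$, and it remains to construct $L$ satisfying \eqref{eq:L}.

\medskip\noindent\emph{The classes $U_a$.}
For a function $p$ of the bits in these classes, let $L_1(p)$ be $L_0$ applied to the conditional mean of $p$ given the $s$ parities, under the uniform distribution. We claim that
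\begin{equation}\label{eq:L1}
L_1(p^2)\ge0,\qquad L_1(p\chi_e)=0\qquad(\deg p\le3r).
\end{equation}
Suppose a monomial in $\x$ contains more than half of the variables of $U_a$. Replace these by the product of the other variables of $U_a$, times $\prod_{i\in U_a}x_i$. The last product is a function of the parity of $\sigma_a$. In this way
\[
p=\sum_Ip_I\prod_{i\in I}x_i ,
\]
where each $I$ contains less than half of every class, and each $p_I$ is a function of the parities of degree at most $2\deg p/m\le\gamma s$. The symmetric difference of two such sets contains no full class. So the monomials $\prod_{i\in I}x_i$ are orthonormal given the parities. The conditional means of $p$ and $p^2$ are therefore $p_\emptyset$ and $\sum_Ip_I^2$, which proves \eqref{eq:L1}.

\medskip\noindent\emph{The classes $V_e$.}
Let $\Phi$ apply $E_{t_e}$ to the bits of $V_e$, for all $e$, and put $L=L_1\circ\Phi$. Clearly $L(1)=1$. The identities $E_t(\tau)=t$ and $E_t(\tau^2)=t^2$ hold for the integers in $[0,4m]$, and hence for all $t$. So $\Phi(g)=0$ and $L(g)=0$.

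Let $\deg p\le r$. Applying Lemma~\ref{lem:slice} to each monomial of $p$, class by class, we get
\[
p=\sum_{\mathbf h}p_{\mathbf h}(\beta_U,\tau)\prod_eh_e,\qquad\deg p_{\mathbf h}\le r-\sum_e\deg h_e .
\]
Here $\mathbf h=(h_e)$ runs over tuples from $\mathcal H$, the vector $\beta_U$ collects the bits of the classes $U_a$, and $\tau=(\tau_e)$. Write $\equiv$ for equality modulo linear combinations of functions $q\chi_e$ with $\deg q\le3r$. By \eqref{eq:L1}, $L_1$ respects $\equiv$.

Expanding $p^2$ and applying $\Phi$ produces products of factors $E_{t_e}(\tau_e^lh_eh_e')$. Replace these factors one at a time, by $t_e^lw_{\deg h_e}(t_e)$ if $h_e=h_e'$ and by $0$ otherwise. The old and new factors both have degree at most $l+\deg h_e+\deg h_e'$, and they agree where $\chi_e=0$. So each replacement changes the product by a function $q=q\chi_e$ of degree at most $2r$. Hence
\[
\Phi(p^2)\equiv\sum_{\mathbf h}p_{\mathbf h}\big(\beta_U,(t_e)_e\big)^2\prod_ew_{\deg h_e}(t_e).
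\]
Consider a factor $w_j(t_e)$.
\begin{itemize}
\item If $j\le m$, it is a product of $2j$ affine functions that are nonnegative on the hypercube. On the vertices it is thus a sum of squares of polynomials of degree at most $2j$.
\item If $j>m$, replace it by $(1-\chi_e)w_j(t_e)$. This is a nonnegative function of $3m<3j$ bits. So both it and its square root have degree at most $3j$.
\end{itemize}
Each replacement in the second case changes the product by $q\chi_e$ with $\deg q\le3r$. We conclude that $\Phi(p^2)$ is equivalent to a sum of squares of polynomials of degree at most $3r$. By \eqref{eq:L1}, $L(p^2)\ge0$. \qed

\begin{corollary}
Let $\lambda_1^*\ge\lambda_2^*\ge\cdots\ge0$ and $R\in\N$. There is an instance of Theorem~\ref{thm:B} with $\ell=1$, $d=2$ and $\lambda_j\le\lambda_j^*$ for all $j$, such that
\[
f_{\min}-\hat f_{(13R+2)}\ge\frac{c'}{(1+\ln R)^2}\Big(\frac1R\sum_{j=1}^R\sqrt{\lambda_j^*}\Big)^2,
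\]
where $c'>0$ is an absolute constant.
\end{corollary}

\begin{proof}
Choose $k\le R$ maximizing $k\sqrt{\lambda_k^*}$. Then $\sum_{j\le R}\sqrt{\lambda_j^*}\le(1+\ln R)k\sqrt{\lambda_k^*}$. Apply Theorem~\ref{thm:lower} with $r=13R+2$, scale the instance so that $4\|g\|_1=\lambda_k^*$, and take $B$ and $D$ from Lemma~\ref{lem:norm}.
\end{proof}

\section{Concluding remarks}\label{sec:end}

Fix $d\ge2$, and let $r\ge d$ and $1\le k\le r$. Corollary~\ref{cor:sym} and Theorem~\ref{thm:lower} together give
\[
\sup_f\ \frac{f_{\min}-\hat f_{(r)}}{\|f\|_{1,T}}\ \asymp_d\ \frac{k^2}{r^2},
\]
where $f$ ranges over the nonzero polynomials of degree at most $d$, in any number of variables, with at most $k$ classes of interchangeable variables. The same order holds for polynomials in $k$ linear forms plus separable terms, relative to $\|g\|_{1,T}$. So the quadratic bound of De Klerk and Vera, which is not tight for fixed $n$, becomes tight once $n$ is replaced by $k$.

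Three questions remain open. First, our lower bounds use the separable terms, and we do not know whether Theorem~\ref{thm:A} is optimal. For a polynomial in $k$ linear forms alone, the rate $r^{-4}$ might hold uniformly in $n$. Second, we do not know whether $d^4\|g\|_{1,T}$ can be replaced by $d^2\|g\|_{1,T}$ in Corollary~\ref{cor:rank}. Third, the proofs multiply certificates, so they do not apply directly to the quadratic module.

\end{document}
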